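# A counting perspective on the support line procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The support line (SL) procedure is a multiple testing method designed to control the quality of its least promising rejection. Xiang, Soloff and Fithian (2022) showed that, for fixed hypotheses and independent p-values with uniform nulls and non-increasing alternative densities, its recognizable false discovery rate (RFDR) at level $\alpha$ equals $\bar\pi_0\alpha$. The crux is that each null has chance exactly $\alpha/m$ of being the last rejection. Earlier proofs obtain this number by telescoping interval lengths or by differentiating the optimal value of the SL objective. We obtain it by rounding: on every grid of spacing $\alpha/m$, exactly one value of a given p-value makes it the last rejection. This leads to a short, self-contained proof of the full theorem.

## 1 Introduction

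Suppose that an analyst sorts $m$ independent p-values and rejects the $R$ smallest, choosing $R$ to maximize $\alpha k/m-p_{(k)}$ over $k$. What is the chance that a particular true null ends up last on the list of rejections? The answer is $\alpha/m$, whatever the other p-values are. This is surprising, because the values that put the null in last place can be scattered over many intervals, whose number, positions and lengths depend on the rest of the data.

The method is the SL procedure of Soloff et al. (2024), and the answer is their Lemma 2. It drives the main finite-sample result of Xiang et al. (2022, Theorem 2.3), which says that the RFDR of SL equals $\bar\pi_0\alpha$, where $\bar\pi_0$ is the proportion of nulls.

We know of two earlier proofs of the lemma. Xiang et al. (2022, Appendix A) split into cases according to the rank of the null p-value, solve for an interval in each case, and show that the lengths of the non-empty intervals telescope. The simpler proof, by Soloff et al. (2024), treats the optimal value of the objective as a function of the null p-value. It shows that this function is continuous and piecewise linear, identifies its slope with the indicator of being last, and finds its total increment by comparing the optimization problems at the two endpoints. Later work, including Xiang et al. (2026) and Mostow et al. (2026), relies on the same lemma.

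Here we show that no interval, slope or optimal value has to be found. Our argument rests on two facts: an integer smaller than one is at most zero, and rounding up to a grid moves a point by less than one step. A small example shows the pattern.

### 1.1 Example: three p-values

Take $m=3$ and $\alpha=0.3$, so that $\alpha/m=0.1$. Fix $p_1=0.03$ and $p_2=0.18$. Table 1 records the SL threshold $p_{(R)}$ as $p_3$ moves in steps of $0.1$ from a starting point $r$.

| | $p_3=r$ | $p_3=r+0.1$ | $p_3=r+0.2$ |
|---|---|---|---|
| $r=0.01$ | 0.03 | 0.18 | **0.21** |
| $r=0.05$ | **0.05** | 0.18 | 0.03 |
| $r=0.09$ | 0.18 | **0.19** | 0.03 |

Table 1: The SL threshold, in bold when $p_3$ is the last rejection.

Every row has exactly one bold entry. If this holds for all $r\in[0,0.1)$, then the values that put $p_3$ last have total length $0.1$, and we never need to learn that they form the set $[0.03,0.08)\cup[0.18,0.23)$.

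### 1.2 Outline of the paper

Section 2 states the theorem and contains its entire proof. Section 3 applies the same argument to other null distributions, with proofs in Appendix A. Section 4 discusses the argument and related ideas.

## 2 The recognizable FDR of the support line

Let $H_1,\dots,H_m\in\{0,1\}$ be fixed, with $H_i=0$ marking a true null. Write $m_0$ for the number of nulls and $\bar\pi_0=m_0/m$. The p-values $p_1,\dots,p_m$ are independent, with densities $f^{(1)},\dots,f^{(m)}$ on $[0,1]$. At level $\alpha\in(0,1]$, SL rejects the hypotheses with ranks in $\mathcal R_\alpha:=\{1,\dots,R\}$, where

$$R:=\underset{k=0,\dots,m}{\operatorname{argmax}}\left\{\frac{\alpha k}{m}-p_{(k)}\right\},\qquad p_{(0)}:=0. \tag{1}$$

Almost surely the p-values are positive and distinct and the maximizer is unique, since the exceptions lie in finitely many hyperplanes. Let $H_{(k)}$ be the hypothesis attached to $p_{(k)}$, and set $H_{(0)}:=1$.

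Let $P_m$ be the empirical distribution of the p-values, which carries the same information as their order statistics. The RFDR is

$$\mathrm{RFDR}(\mathcal R_\alpha):=\mathbb E\left[\sup_{A\subset\mathcal R_\alpha}\mathbb E\left(\frac{\#\{k\in A:H_{(k)}=0\}}{|A|}\;\Big|\;P_m\right)\right]. \tag{2}$$

Here $A$ ranges over non-empty sets of ranks determined by $P_m$, and the supremum is zero when $R=0$.

**Theorem 2.1** (Xiang et al., 2022, Theorem 2.3). *Suppose the p-values are independent, each null p-value is uniform on $[0,1]$, and each alternative density is non-increasing. Then*

$$\mathrm{RFDR}(\mathcal R_\alpha)=\mathbb P(H_{(R)}=0)=\bar\pi_0\alpha .$$

We prove the second equality in Section 2.1 and the first in Section 2.2.

### 2.1 One winner on each grid

Put $d:=\alpha/m$, and give each threshold $t\ge0$ the score

$$Q(t):=\#\{j:p_j\le t\}-t/d .$$

The score strictly decreases between p-values, and $d\,Q(p_{(k)})$ is the objective in (1). So $p_{(R)}$ is almost surely the unique maximizer of $Q$.

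Fix an index $i$ and any values in $[0,1]$ for the other p-values. Borrowing a term from Soloff et al. (2024), we say that $u\ge0$ *wins* if setting $p_i=u$ makes $u$ the unique maximizer of $Q$.

**Lemma 2.1.** *For every $r\in[0,d)$, the grid $\Gamma=\{r,r+d,r+2d,\dots\}$ contains exactly one winner. It is the last maximizer over $\Gamma$ of the leave-one-out score*

$$S(t):=\#\{j\ne i:p_j\le t\}-t/d .$$

*Proof.* For $u\in\Gamma$, let $D(t):=S(t)-S(u)+1_{\{t>u\}}$. Then $D(u)=0$, and when $p_i=u$ we have $D(t)=Q(t)-Q(u)+1$ for all $t\ne u$. Hence

$$u\text{ wins}\iff D<1\text{ on }[0,\infty)\iff D\le0\text{ on }\Gamma .$$

In the second equivalence, "$\Rightarrow$" holds because $D$ is integer-valued on $\Gamma$. For "$\Leftarrow$", note that $D(t)+t/d$ is non-decreasing, so rounding $t$ up to $\Gamma$ lowers $D$ by less than one.

Since differences of $S$ on $\Gamma$ are integers, the last condition says exactly that $u$ is the last maximizer of $S$ over $\Gamma$. Such a point exists because $S(t)\to-\infty$. □

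*Proof of the second equality in Theorem 2.1.* All winners lie in $[0,\alpha)\subset[0,1]$, because $Q(t)\le0\le Q(0)$ for $t\ge\alpha$. For a null $i$, independence, uniformity and Lemma 2.1 therefore give

$$\mathbb P\big(p_i=p_{(R)}\mid (p_j)_{j\ne i}\big)=\int_0^\infty 1_{\{u\text{ wins}\}}\,\mathrm du=\int_0^d\sum_{k\ge0}1_{\{r+kd\text{ wins}\}}\,\mathrm dr=d. \tag{3}$$

Taking expectations and summing over the nulls yields $\mathbb P(H_{(R)}=0)=m_0d=\bar\pi_0\alpha$. □

### 2.2 The least promising rejection

It remains to see that the last rejection is the one most likely to be null. We compare adjacent ranks, as in Lemma A.3 of Xiang et al. (2022). Writing down the joint density lets us do so without their auxiliary conditioning.

*Proof of the first equality in Theorem 2.1.* Fix a null $i$, and let

$$g(y_1,\dots,y_{m-1}):=\sum_\sigma\prod_{j=1}^{m-1}f^{(\sigma_j)}(y_j),$$

where $\sigma$ runs over the orderings of the indices other than $i$. This function is non-increasing in each coordinate.

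For $0<x_1<\dots<x_m<1$, write $x_{-k}$ for $x$ with its $k$th entry deleted. The joint density of the order statistics and the rank of $p_i$, evaluated at $(x,k)$, is

$$f^{(i)}(x_k)\,g(x_{-k})=g(x_{-k}).$$

Passing from $x_{-k}$ to $x_{-(k+1)}$ replaces the entry $x_{k+1}$ by the smaller $x_k$, which cannot decrease $g$. Thus $\mathbb P(p_i=p_{(k)}\mid P_m)$ is non-decreasing in $k$. Summing over the nulls, so is $\ell_k:=\mathbb P(H_{(k)}=0\mid P_m)$.

The inner expectation in (2) is the average of $\ell_k$ over $k\in A$, and so it is largest for $A=\{R\}$. Since $\ell_0=0$ and $R$ is determined by $P_m$,

$$\mathrm{RFDR}(\mathcal R_\alpha)=\mathbb E\,\ell_R=\mathbb P(H_{(R)}=0).\qquad\square$$

## 3 Applications

Lemma 2.1 is deterministic, so it can be combined with null distributions other than the uniform. We give two illustrations, neither of which is needed for Theorem 2.1.

### 3.1 Non-uniform nulls

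Equation (3) needs only that the null density has the right average and takes the same value at all grid points below $\alpha$. This condition is also necessary.

**Proposition 3.1.** *Let $p_i$ have density $f_0$ on $[0,1]$. Then $p_i$ wins with probability $\alpha/m$ for every fixed configuration of the other p-values if and only if $f_0$ agrees almost everywhere on $[0,\alpha]$ with a function of period $\alpha/m$ and mean one.*

### 3.2 Discrete p-values

When the p-values can have atoms, take $R$ to be the largest maximizer in (1), and order tied p-values in any way.

**Proposition 3.2.** *Suppose the p-values are independent, and the alternatives have arbitrary distributions on $[0,1]$.*

*(a) If the nulls are uniform on $[0,1]$, then $\mathbb P(H_{(R)}=0)=\bar\pi_0\alpha$.*

*(b) If the nulls are uniform on $\{1/L,2/L,\dots,1\}$ and $\alpha L/m$ is an integer, then $\mathbb P(H_{(R)}=0)\le\bar\pi_0\alpha+m_0/L$.*

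Part (a) is the boundary FDR theorem of Xiang et al. (2026). Bounds related to (b) are reviewed by Zhu et al. (2026, Section 3.3). Without the divisibility condition, Xiang et al. (2026) obtain the larger remainder $m^2/L$, and Gao et al. (2026) obtain a remainder comparable to ours for conformal p-values.

## 4 Discussion

We can now say why the answer to the opening question does not depend on the other p-values. Suppose for a moment that $m/\alpha$ is an integer. Reveal the other p-values, together with the remainder of the null p-value modulo $\alpha/m$. The null p-value is then equally likely to be any of $m/\alpha$ grid points. The other p-values decide which of these points wins, but they cannot change the number of winners.

The new step in this paper is Lemma 2.1 and its rounding proof. The reduction to a single null p-value and the threshold form of the objective come from Soloff et al. (2024), and Section 2.2 streamlines an argument of Xiang et al. (2022).

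The ingredients of the lemma have older relatives. Singling out an index by an extremum of an integer walk is familiar from proofs of the cycle lemma of Dvoretzky and Motzkin (1947), and Takács (1967) measures a similar set of record times in his continuous ballot theorem. Averaging over a shifted grid is the device behind systematic sampling (Madow, 1949). More recently, Soloff (2026) introduced a uniformly offset support line for knockoff statistics. There the offset randomizes the procedure, whereas our grid appears only in the analysis.

Independence remains essential to (3). For the sharp worst-case behavior of SL under dependence, see Li et al. (2027).

## A Proofs

*Proof of Proposition 3.1.* Suppose $f_0$ has the stated form. Since all winners lie in $[0,\alpha)$, Lemma 2.1 gives

$$\mathbb P(p_i\text{ wins})=\int_0^d\sum_{k\ge0}1_{\{r+kd\text{ wins}\}}f_0(r+kd)\,\mathrm dr=\int_0^d f_0(r)\,\mathrm dr=d .$$

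Conversely, place all the other p-values at a point $s\in[0,\alpha-d]$. Then $S\le0$ on $[0,s)$, $S(s)\ge0$, and $S$ strictly decreases on $[s,\infty)$. Every $u\in[s,s+d)$ has $S(u)>-1$ and therefore wins. By Lemma 2.1 there are no other winners, so

$$\int_s^{s+d}f_0(u)\,\mathrm du=d\qquad\text{for all }s\in[0,\alpha-d].$$

Differentiating gives $f_0(s+d)=f_0(s)$ for almost every such $s$. Taking $s=0$ shows that the mean over a period is one. □

*Proof of Proposition 3.2.* Under the stated convention, $p_{(R)}$ is the largest maximizer of $Q$. Fix a null $i$ and the other p-values. Setting $p_i=u$ gives $p_{(R)}=u$ exactly when

$$S(t)<S(u)\ \text{ for all }t>u,\qquad\text{and}\qquad S(u)\ge\max S-1 .$$

If the last inequality is strict, then $u$ wins. Otherwise $u$ is the last point at which $S$ equals $\max S-1$. The values of $p_i$ for which $p_i=p_{(R)}$ are thus the winners and at most one further point.

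For (a), a uniform $p_i$ almost surely avoids this point, zero, and the other p-values. So (3) still holds, and summing over the nulls gives the claim.

For (b), the lattice $\{0,1/L,2/L,\dots\}$ is a disjoint union of $dL$ grids of spacing $d$, so it contains $dL$ winners by Lemma 2.1. Hence

$$\mathbb P(p_i=p_{(R)})\le\frac{dL+1}{L}=\frac{\alpha}{m}+\frac1L,$$

and a union bound over the nulls completes the proof. □
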